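# A Short Proof of the Large-System Limit for Stagewise Orthogonal Matching Pursuit with False-Alarm Thresholding

Claude

*Autonomous unpublished manuscript*

## Abstract

Stagewise Orthogonal Matching Pursuit (StOMP) seeks a sparse solution of $y=\Phi x$ by alternating thresholding with least squares. The main theorem of Donoho, Tsaig, Drori and Starck asserts that its performance variables have deterministic limits. It assumes that $\Phi$ has independent uniform unit columns, the nonzeros of $x$ are $\pm1$, the dimensions grow proportionally, and a fixed number of stages is run with constant false alarm rate (CFAR) thresholds. We give a short proof under the same assumptions.

The proof has two ingredients. The first is an exact identity: for a Gaussian matrix, adding a prescribed set of columns to the model moves the rescaled correlations by one step of a random walk. The second is a union bound, which handles both the adaptive choice of columns and their normalization.

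The limits are given by an explicit recursion for two scalars. It confirms the original model for the null coefficients, and corrects the original formulas for the residual norm and the non-null mean.

**Keywords:** stagewise orthogonal matching pursuit, large-system limit, false alarm rate, Gaussian conditioning, Brownian motion.

## 1 Introduction

Greedy methods are a popular way to find sparse solutions of underdetermined linear systems. StOMP, introduced by Donoho, Tsaig, Drori and Starck [4], is among the fastest. Each stage admits every column that correlates strongly with the residual, then refits by least squares.

The phase-transition calculations in [4] rest on its Theorem 1. For spherical random matrices, $\pm1$ signals and a fixed number of CFAR stages, that theorem gives limits for the residual energy, the detection rates and the remaining dimensions. The difficulty is that the same matrix is reused, so each residual depends on the columns it is tested against.

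The only earlier argument we know is the one in [4]. It interleaves three theorems and uses fifteen lemmas. Several are stated without proof, including the decorrelation estimate (Lemma 12.6) that supplies the law of large numbers. Its formula for the next residual also omits a term; see Section 6.3.

Our proof is organized around one observation:

*divide the residual by its squared norm, and the correlations become a random walk.*

In this scale, each refit adds an orthogonal increment, whose effect is described by one Gaussian vector and one chi-squared variable. Three short lemmas and a single induction then prove the theorem. We need no decorrelation estimate, no equicontinuity argument, and no limit theorem for inverse random matrices.

Section 2 fixes the setting and lists the standard facts used. Section 3 defines the limits and states the theorem. Section 4 proves the two main lemmas. Section 5 deduces the law of a single coefficient, Section 6 discusses earlier work, and Section 7 summarizes. The induction is in Appendix B.

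## 2 Preliminaries

### 2.1 The Problem Suite and the Procedure

Fix $\delta,\rho\in(0,1)$ and an integer $S\ge1$. Put $k=\lfloor\rho n\rfloor$ and $N=\lfloor n/\delta\rfloor$. The columns of the $n\times N$ matrix $\Phi$ are independent and uniform on the unit sphere. The vector $x$, independent of $\Phi$, has entries $\pm1$ on a set $T$ of size $k$ and vanishes elsewhere. We observe $y=\Phi x$.

Let $Q_I$ be the projector onto the orthogonal complement of the columns indexed by $I$. Starting from $I_1=\emptyset$, stage $s$ computes

$$r_s=Q_{I_s}y,\qquad \sigma_s=\|r_s\|/\sqrt n,\qquad c_s=\Phi^\top r_s,$$

$$J_s=\{j:|c_s(j)|>t_n\sigma_s\},\qquad I_{s+1}=I_s\cup J_s .$$

Thus $I_s$ and $r_s$ are the model and the residual *entering* stage $s$. Since $c_s$ vanishes on $I_s$, the sets $I_s$ and $J_s$ are disjoint. The performance variables are

$$k_s=|T\setminus I_s|,\qquad n_s=n-|I_s|,\qquad \alpha_s=\frac{|J_s\setminus T|}{|T^c\setminus I_s|},\qquad \beta_s=\frac{|J_s\cap T|}{k_s}.$$

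Permuting columns and changing their signs preserves the law of $\Phi$. In the proofs we therefore take $T$ fixed and $x=1_T$.

### 2.2 Thresholds

We assume that $t_n\to t\in(0,\infty)$ and that the nominal false alarm rate $\alpha=P\{|\mathcal N(0,1)|>t\}$ satisfies

$$(1-\alpha)^S\ \ge\ \frac{1-\delta}{1-\rho\delta}. \tag{2.1}$$

This covers both CFAR calibrations in [4], for all $\delta$ and $\rho$. The one in its Appendix B gives equality in (2.1). The one in its Section 4.3 has rate $(n-k)/(S(N-k))$, so the right side of (2.1) equals $1-S\alpha\le(1-\alpha)^S$.

### 2.3 Notation and Standard Facts

Limits of random variables are in probability, as $n\to\infty$. Products of vectors are coordinatewise. We write $a\approx a'$ when $\|a-a'\|=o_P(\sqrt n)$.

Let $a$ be a finite list of random vectors in $\mathbf R^N$, and let $a(j)$ be the list of their $j$-th entries. For a square-integrable random vector $V$, write $a\rightsquigarrow V$ if

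$$\frac1N\sum_j f(a(j))\to Ef(V) \tag{2.2}$$

for every bounded continuous $f$ and for $f=\|\cdot\|^2$. This is convergence of the empirical law in the quadratic Wasserstein distance [11, Theorem 6.9]. We use two rules.

- **(R1)** If $a\rightsquigarrow V$, then (2.2) holds for every Borel $f$ of at most quadratic growth that is almost surely continuous at $V$. Hence $F(a)\rightsquigarrow F(V)$ for every such map $F$ of at most linear growth.
- **(R2)** If $a\rightsquigarrow V$ and $a'\approx a$, then $a'\rightsquigarrow V$.

The first is the continuous mapping theorem with uniform integrability. The second is the triangle inequality.

We also use three classical inequalities.

- **(F1)** For $\epsilon>0$ and $m\le N$, we have $P\{|\chi^2_m-m|>\epsilon N\}\le2e^{-\eta N}$ with $\eta=\eta(\epsilon)>0$ (Chernoff). The same bound holds for a sum of $N$ independent, centered, uniformly bounded variables, with $\eta$ depending also on their bound (Hoeffding).
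- **(F2)** An $n\times N$ matrix with iid $\mathcal N(0,1/n)$ entries has expected operator norm at most $1+\sqrt{N/n}$ [3].
- **(F3)** A centered Gaussian vector $(Z_u)$ satisfies $P\{|Z_u|\le a_u\text{ for all }u\}\ge\prod_uP\{|Z_u|\le a_u\}$ [10].

## 3 The Large-System Limit

### 3.1 The Limit Recursion

Let $X$ be Bernoulli with mean $\rho\delta$, and let $B$ be an independent standard Brownian motion. We define a drift $\bar m_s$ and a clock $\bar\tau_s$, starting from $\bar m_1=\bar\tau_1=1/\rho$. Put

$$W_s=\bar m_sX+B(\bar\tau_s),\qquad \theta_s=t\sqrt{\bar\tau_s},$$

$$A_s=\{|W_u|\le\theta_u\text{ for all }u<s\},\qquad D_s=A_s\setminus A_{s+1},$$

$$\bar\kappa_s=\delta^{-1}P\{X=1,\,A_s\},\qquad \bar d_s=1-\delta^{-1}P(A_s^c).$$

Here $A_s$ represents survival of a coordinate until stage $s$, and $D_s$ its selection at that stage. The recursion is

$$\bar m_{s+1}-\bar m_s=\frac{\delta^{-1}E[XW_s;D_s]}{\bar\kappa_{s+1}}, \tag{3.1}$$

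$$\bar\tau_{s+1}-\bar\tau_s=\frac{\delta^{-1}E[W_s^2;D_s]+\bar\kappa_{s+1}(\bar m_{s+1}-\bar m_s)^2}{\bar d_{s+1}}. \tag{3.2}$$

It is explicit, since $A_{s+1}$ involves only $W_1,\dots,W_s$. The next lemma, proved in Appendix A, shows that it never degenerates.

**Lemma 3.1** *Under (2.1), the recursion is well defined for $s\le S+1$. The clock $\bar\tau_s$ is strictly increasing, $\bar d_s\ge\bar\kappa_s>0$, and $P\{X=0,A_s\}\ge1-\delta$.*

### 3.2 The Theorem

**Theorem 1 (Large-System Limit).** *Consider the problem suite of Section 2.1, with thresholds as in Section 2.2. For $s=1,\dots,S+1$,*

$$\frac{\|r_s\|^2}{n}\to\bar\sigma_s^2:=\frac1{\bar\tau_s},\qquad \frac{\|r_s\|^2}{k_s}\to\bar\mu_s:=\frac1{\bar\tau_s\bar\kappa_s},\qquad \frac{k_s}{n_s}\to\bar\rho_s:=\frac{\bar\kappa_s}{\bar d_s},\qquad \frac{n_s}{n}\to\bar d_s .$$

*For $s=1,\dots,S$,*

$$\alpha_s\to\bar\alpha_s:=P(D_s\mid A_s,X=0),\qquad \beta_s\to\bar\beta_s:=P(D_s\mid A_s,X=1).$$

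*The probabilities $P\{j\in J_s\mid j\in T^c\setminus I_s\}$ and $P\{j\in J_s\mid j\in T\setminus I_s\}$ also converge to $\bar\alpha_s$ and $\bar\beta_s$.*

This contains Theorem 1 of [4], whether residuals are indexed before or after a stage. Since $\bar d_s$ and $\bar\sigma_s$ are positive, the probability of exhausting the dimension or reaching a zero residual tends to zero. Conventions for those events therefore play no role.

The proof, in Appendix B, combines the two lemmas of the next section.

## 4 The Random Walk of Correlations

### 4.1 Rescaling the Residual

Realize $\Phi$ by normalizing the columns of a matrix $G$ with iid $\mathcal N(0,1/n)$ entries. The two matrices have the same projectors $Q_I$.

Call $I$ *proper* if $|I|<n$ and $T\not\subset I$. The space

$$K_I=\operatorname{span}\{x,\ e_j:j\in I\}\subset\mathbf R^N$$

then has dimension $|I|+1\le n$. Almost surely $G$ is injective on every such space, so $Q_IGx\ne0$. Define

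$$\tau_I=\frac{n}{\|Q_IGx\|^2},\qquad p_I=\tau_IQ_IGx,\qquad w_I=G^\top p_I .$$

Note that $\|p_I\|^2=n\tau_I$. The vectors of $GK_I$ orthogonal to the columns in $I$ form a line. Hence $p_I$ is the unique vector $p$ with

$$p\in GK_I,\qquad G^\top p=0\text{ on }I,\qquad \langle G^\top p,x\rangle=n. \tag{4.1}$$

Write $\Pi_L$ for the projector onto a subspace $L$. Let $\mathcal F_I$ be the $\sigma$-field generated by the restriction of $G$ to $K_I$ and by $\Pi_{GK_I}G$. If $H\subset I$, then $p_H$ is determined by that restriction and lies in $GK_I$. Therefore

$$w_H\text{ is }\mathcal F_I\text{-measurable for every }H\subset I. \tag{4.2}$$

### 4.2 One Exact Step

**Lemma 4.1** *Let $I\subset I'$ be deterministic proper sets, and put*

$$J=I'\setminus I,\qquad x'=1_{T\setminus I'},\qquad h=\frac{\langle x,w_I1_J\rangle}{\|x'\|^2},\qquad b=hx'-w_I1_J .$$

*On an enlarged probability space there are a standard Gaussian vector $\xi\in\mathbf R^N$ and a chi-squared variable $\chi^2$ with $n-|I'|$ degrees of freedom, each independent of $\mathcal F_I$, such that*

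$$\tau_{I'}-\tau_I=\frac{\|b\|^2}{\chi^2},\qquad w_{I'}=w_I+b+\sqrt{\tau_{I'}-\tau_I}\ \Pi_{K_{I'}^\perp}\xi . \tag{4.3}$$

In words, $b$ resets the selected coordinates to zero. Whatever it removes from true coordinates is shared equally among the true coordinates that remain. Fresh noise is then added.

**Proof.** Put $L=GK_I$ and $M=K_{I'}\cap K_I^\perp$. Then $\dim L^\perp=n-|I|-1\ge|J|=\dim M$. The vector $b$ lies in $K_{I'}$, vanishes on $I$, and is orthogonal to $x$. So $b\in M$.

The restriction of $G$ to $K_I^\perp$ is independent of its restriction to $K_I$. Given the latter, its components in $L$ and $L^\perp$ are independent. Consequently, given $\mathcal F_I$, the maps

$$C=\Pi_{L^\perp}G|_M,\qquad C'=\Pi_{L^\perp}G|_{K_{I'}^\perp}$$

are independent, with iid $\mathcal N(0,1/n)$ entries in orthonormal bases. Set

$$z=C(C^\top C)^{-1}b .$$

Then $z\in L^\perp\cap GK_{I'}$, because $Cu=Gu-\Pi_LGu$ for $u\in M$. Splitting $\mathbf R^N=K_I\oplus M\oplus K_{I'}^\perp$ gives $G^\top z=0+b+C'^\top z$, so

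$$G^\top(p_I+z)=w_I+b+C'^\top z .$$

Since $C'^\top z\in K_{I'}^\perp$, this vector vanishes on $I'$ and has inner product $n$ with $x$. By (4.1), $p_{I'}=p_I+z$. By Pythagoras, $\tau_{I'}-\tau_I=\|z\|^2/n$.

If $b=0$, then $z=0$, and auxiliary independent variables serve as $\xi$ and $\chi^2$. Suppose $b\neq0$. Given $\mathcal F_I$ and $C$, the vector $C'^\top z$ is $\|z\|/\sqrt n$ times a standard Gaussian vector of $K_{I'}^\perp$. Adding an auxiliary standard Gaussian vector of $K_{I'}$ to the latter produces $\xi$.

Finally, choose the basis of $M$ to begin with $b/\|b\|$, which is $\mathcal F_I$-measurable. Then

$$\frac{\|b\|^2}{\|z\|^2}=\frac1{[(C^\top C)^{-1}]_{11}} .$$

This is the squared distance from the first column of $C$ to the span of the other $|J|-1$ columns. Given $\mathcal F_I$, it is $1/n$ times a chi-squared variable with $(n-|I|-1)-(|J|-1)=n-|I'|$ degrees of freedom. □

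### 4.3 Adaptively Chosen Sets

StOMP chooses its sets from the data, and it thresholds with $\Phi$ rather than $G$. One counting argument deals with both facts.

A *chain* is a sequence $\mathbf H=(H_1,\dots,H_{s+1})$ of proper sets with $\emptyset=H_1\subset\dots\subset H_{s+1}$. Its *error sets* are

$$E_u=(H_{u+1}\setminus H_u)\ \triangle\ \{j:|w_{H_u}(j)|>\theta_u\},\qquad u=1,\dots,s.$$

Its *defect* is $\max_u|E_u|$, taken as zero if $s=0$. For $s\geq1$, attach to each deterministic chain the variables $\xi,\chi^2$ of Lemma 4.1 for the pair $(H_s,H_{s+1})$, and the list $a=(x,1_{H_{s+1}^c},w_{H_s})$. A random chain inherits the variables attached to its value.

**Lemma 4.2** *Fix $1\le s\le S$. Suppose a random chain, defined with probability tending to one and depending on $G$ in any way, has defect $o_P(N)$. Suppose also that its list satisfies $a\rightsquigarrow V$. Then*

$$\chi^2=n-|H_{s+1}|+o_P(n),\qquad (a,\xi)\rightsquigarrow(V,\Xi),$$

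*where $\Xi$ is standard normal and independent of $V$.*

**Proof.** Fix $\epsilon>0$ and a bounded continuous $f$, and put $\bar f(v)=Ef(v,\Xi)$. Call a chain *bad* if any of

$$\big|\chi^2-(n-|H_{s+1}|)\big|,\qquad \big|\|\xi\|^2-N\big|,\qquad \Big|\sum_j\big[f(a(j),\xi(j))-\bar f(a(j))\big]\Big|$$

exceeds $\epsilon N$. For a deterministic chain, both $a$ and the defect are $\mathcal F_{H_s}$-measurable, by (4.2). By Lemma 4.1 and (F1), its conditional probability of being bad is at most $6e^{-\eta N}$, where $\eta=\eta(\epsilon,f)>0$.

For each $G$, a chain can be reconstructed successively from its error sets. For $\gamma\in(0,1)$, at most $(e/\gamma)^{\gamma N}$ subsets of $\{1,\dots,N\}$ have size at most $\gamma N$. So at most $(e/\gamma)^{s\gamma N}$ chains have defect at most $\gamma N$, and

$$P\{\text{some chain of defect}\le\gamma N\text{ is bad}\}\le6e^{-\eta N}\sum_{\mathbf H}P\{\text{defect}(\mathbf H)\le\gamma N\}\le6e^{-\eta N}(e/\gamma)^{s\gamma N}.$$

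For a small enough fixed $\gamma$, this tends to zero. Hence the random chain is bad with vanishing probability. Since $N^{-1}\sum_j\bar f(a(j))\to Ef(V,\Xi)$ and $\epsilon$ is arbitrary, both conclusions follow. □

## 5 The Law of a Single Coefficient

The induction also identifies the conditioned Gaussian laws studied in Section 7 of [4].

**Corollary 5.1** *Under the assumptions of Theorem 1, for $s\le S$ and $v\in\mathbf R$,*

$$P\{c_s(j)\le v\mid j\in T^c\setminus I_s\}\to P\{W_s/\bar\tau_s\le v\mid A_s,X=0\},$$

$$P\{x(j)c_s(j)\le v\mid j\in T\setminus I_s\}\to P\{W_s/\bar\tau_s\le v\mid A_s,X=1\}.$$

**Proof.** By (B.1) and (B.2) below, $(x,1_{I_s^c},c_s)\rightsquigarrow(X,1_{A_s},W_s1_{A_s}/\bar\tau_s)$. Coordinates are exchangeable within $T$ and within $T^c$, so each conditional probability is a ratio of two expected counts. Divide both counts by $N$, and apply (R1) and bounded convergence. □

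Given $X$, the variables $W_s/\bar\tau_s$ are jointly Gaussian with covariances $\bar\sigma^2_{\max(u,s)}$. The event $A_s$ says that $|W_u/\bar\tau_u|\le t\bar\sigma_u$ for $u<s$. In the *null case* the means are zero, and we recover Theorem 2 of [4]. In the *non-null case* the means are $\bar m_s/\bar\tau_s$, which corrects its Theorem 3.

## 6 Related Work

### 6.1 Greedy Selection with Random Designs

The algorithm, the assertion that the limits exist, the conditioned Gaussian model, and the device of Gaussianizing the columns all come from [4]. Our Brownian motion is the time inversion of its reversed martingale.

Fletcher and Rangan [6] describe the null correlations of ordinary OMP by a normalized Brownian motion. They compare with an algorithm confined to the true support, whose residuals are independent of the null columns. Koka, Machkour, Palomar and Muma [8] use rotational invariance to sample the projections of null features sequentially along a forward selection path. Joseph and Barron [7] analyze a stagewise thresholding decoder by orthogonalizing its successive fits. That decoder subtracts known amplitudes instead of refitting.

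### 6.2 Conditioning and Counting

Revealing a Gaussian matrix along the directions already used is the technique of Bolthausen [2] and of Bayati and Montanari [1]. Zhang and Li [12] recently combined it with Gaussian comparison and a transport coupling to analyze linear programs iterated on one matrix. The chi-squared law in Lemma 4.1 is a classical property of Wishart matrices [9, Section 3.2].

Lemma 4.2 adapts the description-length union bound of adaptive data analysis [5, Section 2.3]. The contribution here is the identity (4.3), which covers true and null coordinates together, and its combination with that bound.

### 6.3 Two Corrections

Theorem 1 of [4] asserts only that the limits exist, and it is true as stated. Two formulas used to derive it in the March 2006 text need amendment. We have not compared them with the later journal version.

- *The residual norm.* At $s=1$, Lemma 12.3 of [4] rearranges to (3.2) without the term $\bar\kappa_2(\bar m_2-\bar m_1)^2$. That term is positive, because $\bar m_1>0$ implies $E[XW_1;D_1]>0$. It arises because the true columns sum to $y$, so their components orthogonal to $y$ are not independent.

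- *The non-null mean.* Theorem 3 of [4] takes the mean before conditioning to be $\bar\mu_s$. However, (3.1) gives
$$\bar\kappa_2\bar m_2=1+\rho\,E\big[B(\bar\tau_1);\ |\bar m_1+B(\bar\tau_1)|>\theta_1\big]>1,$$
so $\bar m_2/\bar\tau_2>\bar\mu_2$. The identity $\sum_{j\in T\setminus I_s}x(j)c_s(j)=\|r_s\|^2$ shows that $\bar\mu_s$ is instead the mean *after* conditioning on survival.

As a rough numerical check, not used in any proof, take $\delta=0.35$, $\rho=0.25$ and $\alpha=0.04$, matching the upper half of Table 5 in [4]. Our recursion gives $\bar\beta_2\approx0.42$, and the uncorrected formulas give about $0.37$. The simulated values in that table lie between $0.423$ and $0.429$.

## 7 Summary

We proved the large-system limit of StOMP for spherical matrices, $\pm1$ signals and any fixed number of CFAR stages, at every $(\delta,\rho)\in(0,1)^2$. After rescaling, a least-squares refit is one step of a random walk. Only a small exponential number of selection histories stay close to exact thresholding, so concentration holds for all of them at once, including the one StOMP follows.

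## Appendices

### A: Proof of Lemma 3.1

The case $s=1$ is immediate. Suppose $0<\bar\tau_1<\dots<\bar\tau_s$ and $\bar m_1,\dots,\bar m_s$ have been defined, with $s\le S$. Given $X$, the vector $(W_1,\dots,W_s)$ has an everywhere positive density. Hence $\bar\kappa_{s+1}>0$ and $E[W_s^2;D_s]>0$. By (F3) and (2.1),

$$P\{X=0,A_{s+1}\}\ge(1-\rho\delta)(1-\alpha)^s\ge1-\delta .$$

So $P(A_{s+1}^c)\le\delta-\delta\bar\kappa_{s+1}$, that is, $\bar d_{s+1}\ge\bar\kappa_{s+1}$. Thus (3.1) and (3.2) make sense, and $\bar\tau_{s+1}>\bar\tau_s$. □

### B: Proof of Theorem 1

We prove by induction on $s\le S+1$ that $I_s$ is proper with probability tending to one, that the chain $(I_1,\dots,I_s)$ has defect $o_P(N)$, and that

$$\tau_{I_s}\to\bar\tau_s,\qquad (x,\ 1_{I_s^c},\ w_{I_s})\rightsquigarrow(X,\ 1_{A_s},\ W_s1_{A_s}). \tag{B.1}$$

**Column normalization.** By (F1) and a union bound, the column norms of $G$ tend to $1$ uniformly. With (F2), this gives $\|\Phi-G\|_{op}\to0$. Since $\|Q_I\|_{op}\le1$ and $\|x\|\le\sqrt n$, we have, uniformly in $I$,

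$$Q_I\Phi x\approx Q_IGx,\qquad \Phi^\top Q_I\Phi x\approx G^\top Q_IGx .$$

Therefore (B.1), at any stage where it holds, implies

$$\sigma_s^2\to1/\bar\tau_s,\qquad \bar\tau_sc_s\approx w_{I_s}. \tag{B.2}$$

**The first stage.** The variable $\|Gx\|^2$ is distributed as $(k/n)\chi^2_n$, so $\tau_\emptyset\to1/\rho$. By (4.1), the component of $w_\emptyset$ along $x$ is $(n/k)x$. The restriction of $G$ to $x^\perp$ is independent of $Gx$, so the other component is $\sqrt{\tau_\emptyset}$ times a standard Gaussian vector of $x^\perp$. Hence $w_\emptyset\approx x/\rho+\xi/\sqrt\rho$, with $\xi$ standard Gaussian in $\mathbf R^N$. The law of large numbers and (R2) give (B.1) for $s=1$.

**Thresholding.** Assume the claim at a stage $s\le S$. Write $w=w_{I_s}$ and $\hat w=\theta_sc_s/(t_n\sigma_s)$, so that $J_s=\{j:|\hat w(j)|>\theta_s\}$. By (B.2), $\hat w\approx w$, and so

$$(x,\ 1_{I_s^c},\ w,\ \hat w)\rightsquigarrow(X,\ 1_{A_s},\ W_s1_{A_s},\ W_s1_{A_s}).$$

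The limit has no atom at $\pm\theta_s$, so (R1) applies to threshold indicators. It shows that $J_s$ and $\{j:|w(j)|>\theta_s\}$ differ in $o_P(N)$ places, and that

$$(x,\ 1_{I_{s+1}^c},\ w,\ w1_{J_s})\rightsquigarrow(X,\ 1_{A_{s+1}},\ W_s1_{A_s},\ W_s1_{D_s}). \tag{B.3}$$

In particular, $k_{s+1}/n\to\bar\kappa_{s+1}$ and $n_{s+1}/n\to\bar d_{s+1}$. Both limits are positive by Lemma 3.1. So $I_{s+1}$ is proper with probability tending to one, and the extended chain has defect $o_P(N)$.

**Projection.** The identities (4.3) hold almost surely for all deterministic pairs at once, and hence for $(I_s,I_{s+1})$. By (B.3), Lemma 4.2 applies and gives

$$\chi^2/n\to\bar d_{s+1},\qquad (x,\ 1_{I_{s+1}^c},\ w,\ \xi)\rightsquigarrow(X,\ 1_{A_{s+1}},\ W_s1_{A_s},\ \Xi). \tag{B.4}$$

From (B.3), (R1) and the definitions (3.1) and (3.2),

$$h=\frac{\langle x,w1_{J_s}\rangle}{k_{s+1}}\to\bar m_{s+1}-\bar m_s,\qquad \tau_{I_{s+1}}-\tau_{I_s}=\frac{\|w1_{J_s}\|^2+k_{s+1}h^2}{\chi^2}\to\bar\tau_{s+1}-\bar\tau_s .$$

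By (B.4), $\langle x',\xi\rangle/N\to E[X1_{A_{s+1}}\Xi]=0$. Thus

$$\Pi_{K_{I_{s+1}}^\perp}\xi=1_{I_{s+1}^c}\xi-\frac{\langle x',\xi\rangle}{k_{s+1}}x'\approx1_{I_{s+1}^c}\xi .$$

Substituting in (4.3),

$$w_{I_{s+1}}\approx1_{I_{s+1}^c}\Big(w+(\bar m_{s+1}-\bar m_s)\,x+\sqrt{\bar\tau_{s+1}-\bar\tau_s}\ \xi\Big).$$

Brownian increments are independent of the past, so we may identify $\sqrt{\bar\tau_{s+1}-\bar\tau_s}\,\Xi$ with $B(\bar\tau_{s+1})-B(\bar\tau_s)$. Now (B.4), (R1) and (R2) give (B.1) at stage $s+1$. This closes the induction.

**The performance variables.** Let $\ell_s=|T^c\setminus I_s|$. By (B.1) and (B.2), for $s\le S+1$,

$$\frac{\|r_s\|^2}{n}\to\frac1{\bar\tau_s},\qquad \frac{k_s}{n}\to\bar\kappa_s,\qquad \frac{n_s}{n}\to\bar d_s,\qquad \frac{\ell_s}{N}\to P\{X=0,A_s\}.$$

All four limits are positive. Since $\alpha_s=1-\ell_{s+1}/\ell_s$ and $\beta_s=1-k_{s+1}/k_s$, the six limits in the theorem follow by taking ratios. By exchangeability, the two conditional probabilities equal $1-E\ell_{s+1}/E\ell_s$ and $1-Ek_{s+1}/Ek_s$. Bounded convergence gives their limits. □
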